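\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Win}{Win}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wthiele}{\textsc{$w$-Thiele}}
\newcommand{\clique}{\textsc{Clique}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Harmonic Threshold for Thiele Voting Rules\\ Parameterized by the Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winner determination under every Thiele voting rule is fixed-parameter tractable in the total score $d$ of a winning committee.
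We ask how the dependence on $d$ varies with the weights $1=w_1\ge w_2\ge\dots\ge 0$ of the rule.
Let $\kappa(w)$ be the supremum of $\log(t+1)/(w_1+\dots+w_t)$ over all $t$ with $w_t>w_{t+1}$.
We give a deterministic algorithm with running time $2^{O(\kappa(w)d)}$, up to a polynomial factor.
For Proportional Approval Voting (PAV) we obtain $9^d$, improving on $2^{O(d^2)}$.
Conversely, no rule with $\kappa(w)=\infty$ has a $2^{O(d)}$ algorithm, unless cliques of size $q$ in $N$-vertex graphs can be found in time $2^{O(q^2)}N^{o(q)}$.
Under this assumption, a rule with strictly decreasing weights is single-exponential in the score exactly when its partial sums are at least a constant fraction of those of PAV.
For linear programs the classification is unconditional and quantitative: in the worst case, the convex hull of the winning committees has extension complexity $2^{\Theta(\kappa(w)d)}$, up to a polynomial factor, and no single-exponential bound holds if $\kappa(w)=\infty$.
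\end{abstract}

\section{Introduction}

In an approval-based committee election, $n$ voters each approve some of $m$ candidates, and $k$ candidates are to be elected.
A Thiele rule~\cite{Thiele} is specified by weights $1=w_1\ge w_2\ge\dots\ge0$.
A voter with $u$ approved committee members contributes $f(u)=w_1+\dots+w_u$, and the committees with the largest total score win.
Examples are Multi-winner Approval Voting (AV, $w_j=1$), Proportional Approval Voting (PAV, $w_j=1/j$), and the Chamberlin--Courant rule (CC, $w_j=0$ for $j\ge2$).
Every Thiele rule other than AV is NP-hard to compute~\cite{Aziz,SFL}.

Yang and Wang~\cite{YW} asked whether PAV is fixed-parameter tractable (FPT) in the optimal score $d$.
Gupta, Jain, Saha, Saurabh and Upasana~\cite{Gupta} and, independently, Lassota and Sornat~\cite{LS} showed that it is.
The former algorithm takes time $O^*(2^{O(d^2)})$ for PAV (see the comparison in~\cite[Section~5.2]{LS}).
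The latter takes time $O^*(2^{d^{O(d)}})$ and works for \emph{every} Thiele rule.

Membership in FPT therefore does not distinguish between the rules.
However, the score differs from parameters such as $n$ or $k$ in that its meaning depends on the rule.
The more slowly $f$ grows, the more complicated a committee of score $d$ can be.
This suggests a finer question: \emph{for which weight sequences is winner determination single-exponential in the score?}

We answer it in terms of one number.
Call $t\ge1$ a \emph{drop} of $w$ if $w_t>w_{t+1}$, and define the \emph{rate} of $w$ as
\begin{equation}\label{eq:kappa}
  \kappa(w)=\sup_{t\text{ a drop of }w}\ \frac{\log(t+1)}{f(t)} .
\end{equation}
Logarithms are binary, and $\kappa(w)=0$ if there is no drop.
The numerator is the number of bits needed to count a voter's representatives up to $t$, and the denominator is the score that the voter contributes on reaching $t$.
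Table~\ref{tab} lists examples.
The rate is not monotone in the weights: it is finite for CC and for PAV, but infinite for the geometric sequence $2^{1-j}$, which lies between them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
Rule & $\kappa(w)$ & Dependence of the running time on $d$\\ \hline
AV & $0$ & none\\
CC & $1$ & $2^{O(d)}$ (known~\cite{Blaser})\\
$\ell$-Coverage, $f(u)=\min\{u,\ell\}$ & $\log(\ell+1)/\ell$ & $2^{O(d\log(\ell+1)/\ell)}$\\
PAV & $\log e$ & $9^d$\\
$w_j=j^{-\alpha}$, $0<\alpha<1$ & at most $\log e$ & $9^d$\\ \hline
$w_j=1/(j\log(j+1))$ & $\infty$ & not $2^{O(d)}$\\
$w_j=j^{-\alpha}$, $\alpha>1$ & $\infty$ & not $2^{O(d)}$\\
$w_j=2^{1-j}$ & $\infty$ & not $2^{O(d)}$
\end{tabular}
\caption{Rates of some Thiele rules. The last three rows assume the Clique Hypothesis. Irrational weights are to be rounded up to strictly decreasing rationals within a constant factor.}
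\label{tab}
\end{table}

\paragraph{Algorithmic Results.}
We solve PAV deterministically in time $O^*(9^d)$ (Theorem~\ref{thm:pav}).
We then solve every Thiele rule in time $O^*(2^{O(\kappa(w)d)})$, with constants that do not depend on $w$ (Theorem~\ref{thm:alg}).
The general algorithm cannot afford to record the satisfaction of each represented voter.
It merges voters without losing score, and then uses shared counters to confine the committee to a region on which the score is linear.

\paragraph{Lower Bounds.}
Lower bounds of the kind we need were traditionally derived from the Exponential Time Hypothesis (ETH), refutations of which were announced in 2026 (see Gaspers~\cite{Gaspers}).
We do not use ETH.
Our assumption is the \emph{Clique Hypothesis}: there is no computable $g$ for which cliques of size $q$ in $N$-vertex graphs can be found in time $g(q)N^{o(q)}$.
To our knowledge it has not been refuted; Molter~\cite{Molter} discusses its status.
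Under this hypothesis, a Thiele rule has an $O^*(2^{O(d)})$ algorithm \emph{if and only if} its rate is finite (Theorem~\ref{thm:dichotomy}).
For strictly decreasing weights the condition reads $f(t)=\Omega(\log t)$, so PAV lies exactly on the boundary.
The main tool is a way of simulating large coefficients in a sparse linear system by coefficients in $\{-1,0,1\}$.
It uses lines of a finite plane and increases the number of equations by only a constant factor.

\paragraph{Polyhedral Results.}
The same threshold appears without any complexity assumption if we ask for a linear program describing the winning committees.
The best exponent $\alpha$ for which such programs of size $2^{\alpha d}\poly(n,m)$ always exist equals $\kappa(w)$, up to absolute constant factors (Theorem~\ref{thm:lp}).

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:pav} treats PAV, and Section~\ref{sec:alg} treats arbitrary Thiele rules.
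Section~\ref{sec:lower} contains the lower bounds on running time, and Section~\ref{sec:lp} the results on linear programs.

\subsection{Related Work}

For CC, a $2^{O(d)}$ algorithm follows from Bl\"aser's work on partial covers~\cite{Blaser}.
That algorithm, those of~\cite{Gupta,LS}, and ours all build on color coding~\cite{AYZ,NSS}.
Our merging step also borrows the two-level hashing of Fredman, Koml\'os and Szemer\'edi~\cite{FKS}.
A different classification of Thiele rules by a single number is known for polynomial-time approximation, where the best ratio for a broad class of rules is determined by the behavior of $f$ on Poisson variables~\cite{DMMS,BFF}.

\paragraph{The Number of Voters.}
Thiele rules are FPT in $n$~\cite{FSST}, and time $O^*(2^{o(n)})$ was excluded under ETH~\cite{SWX}.
Our reduction excludes time $O^*(2^{o(n\log n)})$ for PAV under the $k\times k$ Clique Hypothesis (Corollary~\ref{cor:voters}).

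\paragraph{Integer Programs with Few Constraints.}
The closest earlier lower bound is due to Knop, Pilipczuk and Wrochna~\cite{KPW}.
Under ETH, they excluded time $2^{o(p\log p)}$ for integer programs with $p$ equations and $0/1$ coefficients, by compressing a sparse formula with detecting matrices~\cite{Lindstrom,GK}.
Molter~\cite{Molter} recovers a bound of $2^{o(p)}$ from $\mathrm{FPT}\ne\mathrm{W}[1]$.
We use detecting matrices in the manner of~\cite{KPW} in Section~\ref{sec:lp}.
In Section~\ref{sec:lower} we instead test that many choices agree by placing them in convex position, an idea used by Abboud, Lewi and Williams~\cite{ALW} to reduce \clique{} to $k$-SUM.
This creates large coefficients.
Removing them bit by bit, as in~\cite[Lemma~8]{KPW}, would lose exactly the logarithmic factor that we need.

\section{Preliminaries}\label{sec:prelim}

We write $[s]=\{1,\dots,s\}$, $\N=\{0,1,\dots\}$ and $H_u=\sum_{j=1}^u1/j$.
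An \emph{election} $E=(C,V,A,k)$ has a set $C$ of $m$ candidates, a set $V$ of $n$ voters, approval sets $A_v\subseteq C$, and a committee size $k\in[m]$.
The voters approving a candidate $c$ are its \emph{supporters}, and they form the set $V_c$.
A \emph{committee} is a set $W$ of $k$ candidates.
The \emph{satisfaction} of $v$ is $u_v(W)=|A_v\cap W|$, and
\[
  \score(W)=\sum_{v\in V}f(u_v(W)),\qquad d=\max_W\ \score(W).
\]
A committee of score $d$ is \emph{winning}, and \wthiele{} is the problem of finding one.

A \emph{Thiele sequence} $w$ consists of rationals $1=w_1\ge w_2\ge\dots\ge0$.
Our algorithms receive $w_1,\dots,w_k$ as part of the input.
When we speak of running times for a fixed rule, we assume that $w_j$ is computable in time polynomial in $j$.
The notation $O^*$ hides a polynomial in the input size.

The function $f$ is non-decreasing and concave, and $f(0)=0$. Hence
\begin{equation}\label{eq:subadd}
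  f(x_1+\dots+x_s)\le f(x_1)+\dots+f(x_s)\qquad\text{for all }x_1,\dots,x_s\in\N .
\end{equation}
As $f(1)=1$, every committee gives positive satisfaction to at most $d$ voters.

\begin{lemma}\label{lem:D}
To solve \wthiele{} in time $O^*(T(d))$ for a non-decreasing function $T$, it suffices to do so when a rational $D$ with $d\le D\le d+1$ is given and $d\ge1$.
\end{lemma}
\begin{proof}
Start from empty ballots, where the optimum is $0$, and insert the at most $nm$ approvals one at a time, solving each election in turn.
An insertion raises the optimum by an amount in $[0,1]$, so the previous optimum plus one is a valid $D$.
All these optima lie between $1$ and $d$.
\end{proof}

We use two standard families of hash functions.

\begin{lemma}[Naor, Schulman and Srinivasan~\cite{NSS}]\label{lem:perfect}
For every $p\ge1$ one can list, in time $e^pp^{O(\log p)}\poly(n)$, a family of maps $V\to[p]$ such that every set of at most $p$ voters is mapped injectively by some member.
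\end{lemma}

\begin{lemma}[Carter and Wegman~\cite{CW}]\label{lem:universal}
For every $R\ge1$ one can list, in time $\poly(n,R)$, a family of maps $V\to[R]$ such that any two distinct voters have the same image under at most a $1/R$ fraction of the members.
\end{lemma}

For a map $h\colon V\to[s]$ and a set $W\subseteq C$, we write $U_i(W)=\sum_{v\in h^{-1}(i)}|A_v\cap W|$; the map will be clear from the context.
By~\eqref{eq:subadd}, merging voters never overestimates the score of a committee:
\begin{equation}\label{eq:merge}
  \sum_{i\in[s]}f(U_i(W))\le\score(W).
\end{equation}

\section{A Single-Exponential Algorithm for PAV}\label{sec:pav}

A PAV committee of score $d$ can collect far more than $d$ approvals.
Nevertheless, only exponentially many vectors of positive satisfactions have score at most $d$, because $\sum_u\lambda^{-H_u}$ converges for $\lambda>e$.

\begin{theorem}\label{thm:pav}
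If $f(u)\ge H_u$ for all $u$, and in particular for PAV, then \wthiele{} can be solved deterministically in time $O^*(9^d)$.
\end{theorem}
\begin{proof}
Let $D$ be as in Lemma~\ref{lem:D}.
We try every positive integer $p\le D$ and every map $h\colon V\to[p]$ from Lemma~\ref{lem:perfect}.
Let
\[
  X_p=\Big\{x\in\N^p:\ \sum_{i\in[p]}\max\{1,f(x_i)\}\le D\Big\}.
\]
A dynamic program processes the candidates in order.
Its state consists of the number of candidates selected so far and their vector $(U_1,\dots,U_p)$.
It stores one partial committee for each reachable state and discards states whose vector is outside $X_p$.
Over all $p$ and $h$, we return a stored committee of size $k$ that maximizes $\sum_if(U_i)$.

\textit{Correctness.}
Let $W$ be winning, let $p$ be the number of voters with $u_v(W)>0$, and let $h$ be injective on these voters.
All $U_i(W)$ are positive and $\sum_if(U_i(W))=d$, so the vector of $W$ is in $X_p$.
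The vectors of the subsets of $W$ are coordinatewise no larger, so they are in $X_p$ too.
Thus a state of value $d$ is reached, and by~\eqref{eq:merge} the returned committee is winning.

\textit{Running time.}
We have
\[
  |X_p|\le\sum_{x\in\N^p}9^{D-\sum_i\max\{1,H_{x_i}\}}=9^DZ^p,
  \qquad\text{where } Z=\frac19+\sum_{u\ge1}9^{-H_u}.
\]
For $u\ge3$, the bounds $H_u\ge\frac32+\ln\frac{u+1}3$ and $\ln9>2$ give $9^{-H_u}\le\frac1{3(u+1)^2}$.
Since $\sum_{j\ge4}j^{-2}\le\sum_{j\ge4}(j^2-\frac14)^{-1}=\frac27$, we get $Z\le\frac29+\frac1{27}+\frac2{21}=\frac{67}{189}$, and so $eZ<0.97$.
The dynamic programs for one value of $p$ therefore take total time $O^*\big(9^D(eZ)^pp^{O(\log p)}\big)=O^*(9^d)$.
Listing the maps also fits in this bound.
\end{proof}

No candidate has more than $d$ supporters, so at most $md$ ballots are non-empty.
If empty ballots are discarded first, the running time is linear in $n$, as it is in~\cite{LS}.

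\section{An Algorithm for All Thiele Rules}\label{sec:alg}

Let $\kappa_k(w)$ be defined as in~\eqref{eq:kappa}, but using only the drops $t<k$.
Then $\kappa_k(w)\le\min\{\kappa(w),\log k\}$.

\begin{theorem}\label{thm:alg}
\wthiele{} can be solved deterministically in time $O^*(2^{O(\kappa_k(w)d)})$, where the hidden constants do not depend on $w$.
In particular, the time is bounded by both $O^*(2^{O(\kappa(w)d)})$ and $O^*(k^{O(d)})$.
\end{theorem}

Throughout this section we write $\kappa=\kappa_k(w)$, assume $d\ge1$, and are given $D$ as in Lemma~\ref{lem:D}.
We replace $w_j$ by $w_k$ for all $j>k$, which changes neither $\kappa$ nor the score of any committee.
If no drop remains, then $k$ candidates with the most supporters form a winning committee.
Otherwise, let $t_1<\dots<t_J<k$ be the drops, and put $t_0=0$ and $t_{J+1}=\infty$.
For $0\le j\le J$ and $t_j\le u\le t_{j+1}$, the value $f(u)$ is given by the affine function
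\[
  f_j(u)=f(t_j)+w_{t_j+1}\,(u-t_j).
\]
Both stages of the algorithm rely on the following packing observation.

\begin{lemma}\label{lem:runs}
Let $t\ge1$ be an integer. Every sequence $x_1,\dots,x_s\in\N$ can be cut into $r$ consecutive non-empty runs, each consisting of a single term or having sum at most $t$, such that $\lfloor r/2\rfloor f(t)\le\sum_if(x_i)$.
\end{lemma}
\begin{proof}
Take a partition into such runs with $r$ minimum.
Two adjacent runs have total sum greater than $t$, as they could otherwise be joined.
By~\eqref{eq:subadd}, they contribute at least $f(t)$ to $\sum_if(x_i)$.
There are $\lfloor r/2\rfloor$ disjoint pairs of adjacent runs.
\end{proof}

\subsection{Merging Voters}

When $\kappa$ is small, we cannot afford a separate color for every represented voter.
We use instead that $f(u)=u$ up to the first drop, so voters of low satisfaction can share a color.

\begin{lemma}\label{lem:mergefamily}
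In time $O^*(2^{O(\kappa d)})$ one can list a family $\mathcal H$ of $2^{O(\kappa d)}\poly(n,m)$ maps $V\to[s]$, where $s=O(\kappa d+1)$, such that for every winning committee $W$ some $h\in\mathcal H$ satisfies $\sum_if(U_i(W))=d$.
\end{lemma}
\begin{proof}
Let $\ell=t_1$, $a=\lceil D/\ell\rceil$, $R=a\ell^2$ and $s=3a+1$.
The family has one map for each choice of
\begin{itemize}
  \item a map $\psi\colon V\to[R]$ from Lemma~\ref{lem:universal} and a map $\varphi\colon V\to[a]$ from Lemma~\ref{lem:perfect},
  \item a set $X\subseteq[R]$ with $|X|\le a$, and
  \item a partition of $[R]$ into at most $2a+1$ intervals.
\end{itemize}
We put $h(v)=\varphi(v)$ if $\psi(v)\in X$.
Otherwise we put $h(v)=a+i$, where $\psi(v)$ lies in the $i$-th interval.

\textit{Correctness.}
Let $V^+$ be the set of voters with $u_v(W)>0$, so $|V^+|\le d\le a\ell$.
By averaging, there is a $\psi$ under which at most $|V^+|^2/(2R)\le a/2$ pairs from $V^+$ collide.
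Let $X$ be the set of values that $\psi$ takes more than once on $V^+$.
Then $|X|\le a$, and at most $a$ voters of $V^+$ are mapped into $X$.
Choose $\varphi$ injective on these voters.

The remaining voters of $V^+$ have distinct images under $\psi$.
Sort them by their images and apply Lemma~\ref{lem:runs} to their satisfactions with $t=\ell$.
As $f(\ell)=\ell$, we get $\lfloor r/2\rfloor\le d/\ell\le a$.
So at most $2a+1$ intervals suffice to separate the runs.
Every class $h^{-1}(i)$ now contains at most one voter of $V^+$ or has $U_i(W)\le\ell$.
In both cases $f(U_i(W))=\sum_{v\in h^{-1}(i)}f(u_v(W))$.

\textit{Size and running time.}
The number $R$ is polynomial in $n$ and $k$.
The set $[R]$ has at most $\binom{R+2a}{2a}\le(e(\ell^2/2+1))^{2a}$ subsets of size at most $2a$.
Hence there are $(\ell+1)^{O(a)}\poly(n,m)$ choices in total.
Since $\log(\ell+1)/\ell\le\kappa\le\log k$ and $\ell<k$, we have $a\log(\ell+1)\le\kappa d+2\log k$.
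Finally, $1/\ell\le\kappa$ gives $a\le\kappa d+2$.
\end{proof}

\subsection{Linearizing the Score}

To replace $f(U_i)$ by $f_j(U_i)$, we must certify that $t_j\le U_i\le t_{j+1}$.
The score $f(U_i)$ pays for a counter that checks the lower bound.
It may not pay for the upper bound, as $t_{j+1}$ can be much larger than $U_i$.
We therefore check the upper bounds of several classes with one counter.

\begin{definition}
A \emph{plan} consists of a map $h\in\mathcal H$, a \emph{level} $j(i)\in\{0,\dots,J\}$ for each $i\in[s]$, and, for each $j<J$, a partition of the increasing sequence of indices of level $j$ into consecutive non-empty runs.
We write $j(Q)$ for the level of a run $Q$.
A committee $W$ \emph{follows} the plan if
\[
  U_i(W)\ge t_{j(i)}\quad\text{for all }i\in[s],
  \qquad
  \sum_{i\in Q}U_i(W)\le t_{j(Q)+1}\quad\text{for all runs }Q.
\]
The \emph{value} of $W$ under the plan is $\sum_if_{j(i)}(U_i(W))$.
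The \emph{cost} of the plan is
\[
  \sum_{i\in[s]}\log(t_{j(i)}+1)+\sum_{Q}\log(t_{j(Q)+1}+1).
\]
\end{definition}

\begin{lemma}\label{lem:plans}
If a committee follows a plan, then its value is at most its score.
Every winning committee follows some plan of cost at most $5\kappa d+\log k$ under which its value is $d$.
\end{lemma}
\begin{proof}
If $W$ follows a plan, then $t_{j(i)}\le U_i(W)\le t_{j(i)+1}$ for all $i$.
So its value is $\sum_if(U_i(W))$, and~\eqref{eq:merge} gives the first claim.

Now let $W$ be winning, take $h$ from Lemma~\ref{lem:mergefamily}, and write $U_i=U_i(W)$.
Let $j(i)$ be the largest $j$ with $t_j\le U_i$.
For each $j<J$, form the runs by applying Lemma~\ref{lem:runs} with $t=t_{j+1}$ to the numbers $U_i$ of level $j$.
Each of these numbers is smaller than $t_{j+1}$, so every run has sum at most $t_{j+1}$.
Thus $W$ follows the plan and has value $d$.

Let $d_j=\sum_{i:j(i)=j}f(U_i)$, so that $\sum_jd_j=d$.
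As $\log(t_{j(i)}+1)\le\kappa f(t_{j(i)})\le\kappa f(U_i)$, the first sum in the cost is at most $\kappa d$.
For the second sum, consider a non-empty level $j<J$ with $r$ runs.
\begin{itemize}
  \item If $r\ge2$, it contributes at most $r\kappa f(t_{j+1})\le3\lfloor r/2\rfloor\kappa f(t_{j+1})\le3\kappa d_j$.
  \item If $r=1$ and some higher level is non-empty, let $j'$ be the lowest such level. The contribution is at most $\kappa f(t_{j+1})\le\kappa f(t_{j'})\le\kappa d_{j'}$. Each $j'$ is used in this way at most once.
  \item If $r=1$ and $j$ is the highest non-empty level, the contribution is at most $\log k$.
\end{itemize}
The second sum is therefore at most $4\kappa d+\log k$.
\end{proof}

We state the dynamic program as a graph, which we will use again in Section~\ref{sec:lp}.

\begin{proposition}\label{prop:dag}
In time $O^*(2^{O(\kappa d)})$ one can construct a weighted acyclic digraph with $2^{O(\kappa d)}\poly(n,m)$ arcs, some of them labeled by candidates, with the following properties.
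The labels on every source--sink path are distinct and form a committee, and the committees formed by the paths of maximum weight are exactly the winning ones.
\end{proposition}
\begin{proof}
Compute the integer $\beta=\big\lceil D\cdot\max_{j\in[J]}\lceil\log(t_j+1)\rceil/f(t_j)\big\rceil$ and put $\gamma=5\beta+\lceil\log k\rceil$.
Then $5\kappa d+\log k\le\gamma=O(\kappa d+\log k)$.

We list all plans of cost at most $\gamma$.
As $j\le t_j$, their levels satisfy $\prod_i(j(i)+1)\le2^\gamma$.
The number of vectors in $\N^s$ with this property is at most $4^\gamma\big(\sum_{j\ge0}(j+1)^{-2}\big)^s\le4^\gamma2^s$.
They can be listed by backtracking, because every feasible prefix can be extended by zeros.
Given the levels, the runs are determined by their first indices, which leaves at most $2^s$ choices.
So at most $|\mathcal H|\,4^{\gamma+s}$ plans need to be examined.

For each listed plan we build a layered graph that processes the candidates in order.
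A node records how many candidates have been processed, how many have been selected, the numbers $\min\{U_i,t_{j(i)}\}$, and the totals $\sum_{i\in Q}U_i\le t_{j(Q)+1}$ of the runs.
By the definition of cost, there are at most $(m+1)(k+1)2^\gamma$ nodes.
Skipping a candidate is an arc of weight $0$.
Selecting $c$ is an arc with label $c$ and weight $\sum_{v\in V_c}w_{t_{j(h(v))}+1}$.
This arc is omitted if it would exceed the committee size or the bound of a run.

A common source is joined to the initial node of each plan by an arc of weight $\sum_if_{j(i)}(0)$.
A node of the last layer is joined to a common sink, with weight $0$, if $k$ candidates have been selected and every counter $\min\{U_i,t_{j(i)}\}$ equals $t_{j(i)}$.
The source--sink paths correspond to the pairs of a listed plan and a committee following it, and the weight of a path is the value of the committee.
Lemma~\ref{lem:plans} completes the proof.
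\end{proof}

Computing a path of maximum weight in this graph proves Theorem~\ref{thm:alg}.

\section{Lower Bounds on the Running Time}\label{sec:lower}

\subsection{From Linear Systems to Elections}

A single drop, however small, lets a Thiele rule test linear equations.

\begin{lemma}\label{lem:election}
Let $t$ be a drop of $w$.
Let $M\in\{0,1\}^{n_0\times m_0}$ have exactly $g\ge1$ ones in every column, and let $b\in\{0,\dots,t\}^{n_0}$ have sum $gr$ for an integer $r\le m_0$.
In time $\poly(n_0,m_0,t)$ one can construct an election with $n=n_0+g+1$ voters, whose candidates are the columns of $M$ and $t$ \emph{fillers}, such that $d\le nf(t)$.
The committees of score $nf(t)$ are exactly the sets consisting of all fillers and the support of a vector $x\in\{0,1\}^{m_0}$ with $Mx=b$.
\end{lemma}
\begin{proof}
Each row $v$ is a voter who approves the columns in which it has a one.
We add $g+1$ extra voters, who approve no column, and set $b_v=0$ for them.
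Every voter $v$ also approves the first $t-b_v$ fillers.
Let $k=r+t$.

Each filler has more supporters than each column.
Hence every committee $W$ satisfies $\sum_vu_v(W)\le\sum_v(t-b_v)+gr=nt$.
Choose $\lambda$ with $w_{t+1}<\lambda<w_t$.
Then $\lambda>0$, and $f(u)\le f(t)+\lambda(u-t)$ for all $u\in\N$, with equality only for $u=t$.
Summing over the voters gives $\score(W)\le nf(t)$, with equality if and only if every satisfaction equals $t$.
For the extra voters this says that all fillers are elected, and for the rows it then says that $Mx=b$.
Finally, every solution $x$ has exactly $r$ ones, so it does give a set of size $k$.
\end{proof}

Together with a known reduction, this already shows that the exponent in Theorem~\ref{thm:pav} must be linear in $d$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{proposition}\label{prop:w1}
Let $w$ be a non-constant Thiele sequence, and let $\omega\colon\N\to\N\setminus\{0\}$ be computable, non-decreasing and unbounded.
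Unless $\mathrm{FPT}=\mathrm{W}[1]$, \wthiele{} cannot be solved in time $O^*(2^{d/\omega(\lceil d\rceil)})$.
\end{proposition}
\begin{proof}
A polynomial-time reduction of Lin~\cite{Lin}, in the form given by Molter~\cite[Section~3]{Molter}, maps an instance of \textsc{Multicolored Clique} with $N$ vertices and $q$ colors to an equivalent instance of \textsc{Exact Cover} with $O(q^3\log N)$ elements in which all sets have the same size.
Apply Lemma~\ref{lem:election} to its incidence matrix, with $b=\one$ and the first drop $t$; if no suitable $r$ exists, reject.
Then $d\le\gamma\log N$ for some $\gamma=O(q^3)$.
If $\omega(\lceil d\rceil)\ge\gamma$, the assumed algorithm runs in polynomial time.
Otherwise $d$ is bounded by a computable function of $q$.
\end{proof}

\subsection{Removing Large Coefficients}

To exclude $2^{O(d)}$, we need each voter to check $\Omega(\log t)$ bits.
This would be easy if a voter could approve a candidate many times.
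The next lemma simulates such multiplicities.
The idea is that the sum of $\alpha$ lines through a point has value $\alpha$ at that point and value $0$ or $1$ everywhere else.

\begin{lemma}\label{lem:lines}
Let $P\ge1$ be an integer. Consider $q=P^2$ linear equations in non-negative integer variables, with right-hand sides in $\{0,1\}$.
Suppose that each variable occurs in at most one equation, with an integer coefficient of absolute value at most $P$.
In polynomial time one can construct a system of at most $16q$ equations, with coefficients in $\{-1,0,1\}$, right-hand sides in $\{0,1\}$, and $O(q)$ new non-negative integer variables, such that:
\begin{enumerate}
  \item every solution of the new system solves the old one;
  \item every solution of the old system whose variables sum to $\sigma$ extends to a solution of the new one in which the new variables sum to at most $P\sigma$.
\end{enumerate}
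\end{lemma}
\begin{proof}
Take a prime $p$ with $2P\le p\le4P$, and let $\mathcal L$ be the set of the $Pp$ lines in $\mathbb F_p^2$ with slopes $1,\dots,P$.
We work with real vectors indexed by the $p^2$ points.
Let $\Lambda$ be the span of the incidence vectors $\one_L$ for $L\in\mathcal L$.
Its codimension is at least $p^2-Pp\ge q$.
So we can find, by Gaussian elimination, points $\pi_1,\dots,\pi_q$ whose unit vectors $e_{\pi_1},\dots,e_{\pi_q}$ are linearly independent modulo $\Lambda$.

Suppose that the variable $x$ occurs in equation $i$ with coefficient $\alpha_x\ne0$.
Let $\mathcal L_x$ consist of the lines through $\pi_i$ with slopes $1,\dots,|\alpha_x|$, and let $S_x$ be their union with $\pi_i$ removed.
These lines meet only in $\pi_i$, so
\begin{equation}\label{eq:star}
  -\sgn(\alpha_x)\,\one_{S_x}=\alpha_xe_{\pi_i}-\sgn(\alpha_x)\sum_{L\in\mathcal L_x}\one_L .
\end{equation}
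Let $b_1,\dots,b_q$ be the old right-hand sides.
The new system has variables $y_L,y'_L$ for $L\in\mathcal L$ and consists of the $p^2\le16q$ equations
\[
  -\sum_x\sgn(\alpha_x)\,x\,\one_{S_x}+\sum_{L\in\mathcal L}(y_L-y'_L)\one_L=\sum_{i\in[q]}b_ie_{\pi_i}.
\]
Reducing modulo $\Lambda$, using~\eqref{eq:star}, and comparing the coefficients of the $e_{\pi_i}$ gives back the old equations.
Conversely, given an old solution, let $y_L$ be the sum of the variables $x$ with $\alpha_x>0$ and $L\in\mathcal L_x$, and define $y'_L$ in the same way for $\alpha_x<0$.
By~\eqref{eq:star} this solves the new system, and the new variables sum to $\sum_x|\alpha_x|\,x\le P\sigma$.
\end{proof}

We use this to test, with $O(q)$ equations, that every row of a $q\times q$ array over an alphabet of size $q^{1/4}$ is constant.

\begin{lemma}\label{lem:gadget}
Let $B\ge2$ be an integer and $q=B^4$.
In time $\poly(q)$ one can compute numbers $s=O(q)$ and $R=O(q^5)$, vectors $z_{ija}\in\{0,1\}^s$ for $i,j\in[q]$ and $a\in[B]$, vectors $y_1,\dots,y_R\in\{0,1\}^s$, and a target $b\in\{0,\dots,R\}^s$ with the following property.
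For every array $(a_{ij})\in[B]^{q\times q}$, there is a set $I\subseteq[R]$ with
\[
  \sum_{i,j\in[q]}z_{ija_{ij}}+\sum_{\rho\in I}y_\rho=b
\]
if and only if $a_{i1}=\dots=a_{iq}$ for every $i\in[q]$.
\end{lemma}
\begin{proof}
Let $P=B^2$, so that $q=P^2\ge16$.
Represent the array by variables $\xi_{ija}$, equal to $1$ if $a_{ij}=a$ and to $0$ otherwise.
All other variables below are called \emph{auxiliary} and range over $\N$.
For $i\in[q]$ and $\nu\in\{1,2\}$, consider the equations
\[
  \sum_a\zeta_{ia}=1,\qquad
  \sum_aa^\nu\zeta_{ia}=\mu_{i\nu},\qquad
  P\mu_{i\nu}=\mu'_{i\nu},\qquad
  \sum_{j,a}a^\nu\xi_{ija}=P\mu'_{i\nu}.
\]
They are solvable if and only if for each $i$ there is an $a\in[B]$ with $\sum_ja_{ij}=qa$ and $\sum_ja_{ij}^2=qa^2$.
These two conditions imply $\sum_j(a_{ij}-a)^2=0$, so they hold exactly when row $i$ is constantly $a$.
In a solution, all variables together sum to at most $q^2+q+2qP+2qP^2\le4q^2$.

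The equations form seven families of $q$ equations indexed by $i$.
After moving all variables to the left, each family satisfies the assumptions of Lemma~\ref{lem:lines}.
Applying the lemma to each family gives $O(q)$ equations with coefficients in $\{-1,0,1\}$ that are solvable for the same arrays.
If they are solvable, they have a solution whose variables sum to at most $(1+7P)\cdot4q^2\le8q^3=:T$.

Next we remove the signs.
Each equation has the form $\Sigma^+-\Sigma^-=\epsilon$, where $\Sigma^+$ and $\Sigma^-$ are sums of distinct variables and $\epsilon\in\{0,1\}$.
Using a new auxiliary variable $\tau$, replace it by
\[
  \Sigma^++\tau=T+\epsilon,\qquad\Sigma^-+\tau=T.
\]
The resulting system has $s=O(q)$ equations, $0/1$ coefficients, and $O(q^2)$ auxiliary variables.
If it is solvable, then the rows of the array are constant.
If the rows are constant, then it has a solution in which every auxiliary variable is at most $T$.

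Let $z_{ija}$ be the column of $\xi_{ija}$, let $y_1,\dots,y_R$ consist of $T$ copies of the column of each auxiliary variable, and let $b$ be the right-hand side.
Its entries are at most $T+1\le R$.
\end{proof}

\subsection{Reduction from Clique}

\begin{proposition}\label{prop:clique}
There is an absolute integer constant $\gamma_0\ge1$ such that the following holds.
Let $q=B^4$ for an integer $B\ge2$, let $t\ge\gamma_0q^5$ be a drop of $w$, and let $Q\ge q$.
Given a graph $G$ with $N\ge2$ vertices, in time $(tN^{Q/q})^{O(1)}$ one can either conclude that $G$ has no clique of size $Q$, or construct an election with
\[
  n=O\Big(\frac{Q\log N}{\log q}+q^5\Big)
\]
voters and $d\le nf(t)$, where equality holds if and only if $G$ has a clique of size $Q$.
\end{proposition}
\begin{proof}
We first group vertices, as in~\cite{NP}.
Write $Q=Q_1+\dots+Q_q$ with integers $1\le Q_i\le2Q/q$.
Let $G'$ have a vertex $(i,S)$ for every $i\in[q]$ and every clique $S$ of size $Q_i$ in $G$.
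Join $(i,S)$ and $(i',S')$ if $i\ne i'$, the sets $S,S'$ are disjoint, and $S\cup S'$ is a clique.
Then $G'$ has $N'\le qN^{2Q/q}$ vertices, and it has a clique of size $q$ if and only if $G$ has one of size $Q$.
If $G'$ has no edge, we reject.

Encode each vertex $x$ of $G'$ by a distinct word $x[1]\cdots x[L]$ over $[B]$, where $L=\lceil\log N'/\log B\rceil$.
Using the vectors of Lemma~\ref{lem:gadget}, we form $K=q^2+R$ non-empty lists of $0/1$ vectors.
Each vector consists of $2L$ blocks of length $s$.
\begin{itemize}
  \item For $i,j\in[q]$, list $(i,j)$ has one vector for each ordered pair $(x,x')$ of vertices that are equal (if $i=j$) or adjacent (if $i\ne j$). The vector is
  \[
    \big(z_{ijx[1]},\dots,z_{ijx[L]},\ z_{jix'[1]},\dots,z_{jix'[L]}\big).
  \]
  \item For $\rho\in[R]$, list $\rho$ has the $4^L\le4N'^2$ vectors obtained by setting each block to $0$ or $y_\rho$.
\end{itemize}
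We claim that one vector can be picked from each list so that the sum is $b^*=(b,\dots,b)$ if and only if $G'$ has a clique of size $q$.
Suppose that $(x_{ij},x'_{ij})$ is picked from list $(i,j)$.
The other lists allow an independent choice of the set $I$ in each block.
By Lemma~\ref{lem:gadget}, the sum can thus be completed to $b^*$ exactly when $x_{ij}$ depends only on $i$ and $x'_{ij}$ depends only on $j$.
In that case, the lists with $i=j$ force $(x_{ij},x'_{ij})=(x_i,x_j)$ for some vertices $x_1,\dots,x_q$, and the lists with $i\ne j$ force these vertices to form a clique.
Conversely, every clique gives such picks.

Now we form a matrix $M$.
For each vector $z$ in each list, $M$ has a column consisting of $z$, its complement $\one-z$, and the unit vector of length $K$ that identifies the list.
The target consists of $b^*$, $K\one-b^*$, and $K$ ones.
The $0/1$ solutions of this system are exactly the picks with sum $b^*$.
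Every column has $g=2Ls+1$ ones, and the target has sum $gK$ and entries in $\{0,\dots,K\}$.
Choose $\gamma_0$ so that $K\le\gamma_0q^5$ always holds.
Then Lemma~\ref{lem:election} applies.
It gives an election with $O(KN'^2)+t$ candidates and
\[
  n=O(Lq+q^5)=O\Big(\frac{q\log N'}{\log q}+q^5\Big)=O\Big(\frac{Q\log N}{\log q}+q^5\Big)
\]
voters.
\end{proof}

We can now prove the classification.

\begin{theorem}\label{thm:dichotomy}
If $\kappa(w)=\infty$ and \wthiele{} can be solved in time $O^*(2^{O(d)})$, then cliques of size $Q$ in $N$-vertex graphs can be found in time $2^{O(Q^2)}N^{o(Q)}$.
Hence, under the Clique Hypothesis, \wthiele{} can be solved in time $O^*(2^{O(d)})$ if and only if $\kappa(w)<\infty$.
\end{theorem}
\begin{proof}
Given $Q$, compute a drop $t\le Q$ that maximizes $\theta=\lfloor\log(t+1)\rfloor/f(t)$.
Since $\kappa(w)=\infty$, we have $\theta\to\infty$ as $Q\to\infty$.
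Then also $t\to\infty$, because $\theta\le\log(t+1)$.
Let $B$ be the largest integer with $\gamma_0B^{20}\le t$, and let $q=B^4$.
The finitely many values of $Q$ for which $t$ does not exist or $B<2$ are handled by brute force.
For the others, $q\le Q$ and $\log q=\Theta(\log t)$, so $q\to\infty$.

Apply Proposition~\ref{prop:clique}.
Since $f(t)\le t\le Q$ and $q^5\le Q$, the election has
\[
  d\le nf(t)=O\Big(\frac{Q\log N}{\theta}+Q^2\Big).
\]
We run the assumed algorithm and compare the score of its output with $nf(t)$.
The total time is $2^{O(Q^2)}N^{O(Q/\theta+Q/q)}=2^{O(Q^2)}N^{o(Q)}$.
The second claim follows by combining this with Theorem~\ref{thm:alg}.
\end{proof}

A stronger assumption gives explicit bounds.
The \emph{$k\times k$ Clique Hypothesis}, proposed by Szeider after the refutation of ETH (see~\cite[Section~1.1]{Molter}), concerns graphs whose vertices form a $Q\times Q$ grid.
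It states that no deterministic algorithm decides in time $2^{o(Q\log Q)}$ whether there is a clique with one vertex from each row.

\begin{corollary}\label{cor:voters}
Assume the $k\times k$ Clique Hypothesis, and let $w$ be strictly decreasing, as it is for PAV.
Then \wthiele{} cannot be solved in time $O^*(2^{o(n\log n)})$.
If moreover $\sum_jw_j<\infty$, then it cannot be solved in time $O^*(2^{o(d\log d)})$.
\end{corollary}
\begin{proof}
Delete the edges inside rows.
Apply Proposition~\ref{prop:clique} with $N=Q^2$, $t=Q$, and the largest $B$ such that $\gamma_0B^{20}\le Q$.
Then $q=\Theta(Q^{1/5})$, so the election has $n=O(Q)$ voters and is built in time $2^{o(Q)}$.
If $f$ is bounded, then also $d=O(Q)$.
Either algorithm would therefore decide the instance in time $2^{o(Q\log Q)}$.
\end{proof}

\section{Linear Programs for Winning Committees}\label{sec:lp}

Let $\Win_w(E)\subseteq\mathbb R^C$ be the convex hull of the incidence vectors of the winning committees of $E$.
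The \emph{extension complexity} $\xc$ of a polytope is the least number of inequalities in a linear program whose feasible region projects linearly onto it; equations are not counted.
Let $\alpha(w)\in[0,\infty]$ be the infimum of all $\alpha\ge0$ for which there is a polynomial $p$ with
\[
  \xc(\Win_w(E))\le2^{\alpha d}\,p(n,m)\qquad\text{for every election }E.
\]
We need two known results.

\begin{theorem}[Rothvo\ss~\cite{Rothvoss}]\label{thm:rothvoss}
For even $N$, the convex hull of the perfect matchings of the complete graph $K_N$ has extension complexity $2^{\Omega(N)}$.
\end{theorem}

\begin{lemma}[Detecting matrices~\cite{GK}; see {\cite[Lemma~7]{KPW}}]\label{lem:detect}
For every $t\ge1$ there is a $0/1$ matrix $F$ with $t$ columns and $\rho=O(t/\log(t+1))$ rows such that $y=\one$ is the only solution of $Fy=F\one$ in $\N^t$.
\end{lemma}

\begin{theorem}\label{thm:lp}
There are absolute constants $\gamma_1,\gamma_2>0$ such that $\gamma_1\kappa(w)\le\alpha(w)\le\gamma_2\kappa(w)$ for every Thiele sequence $w$.
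In particular, $\alpha(w)$ is finite if and only if $\kappa(w)$ is.
\end{theorem}
\begin{proof}
\textit{Upper bound.}
If $d=0$ or $w$ has no drop below $k$, then the score is linear in the incidence vector of the committee.
In that case $\Win_w(E)$ is a face of $\{x\in[0,1]^C:\sum_cx_c=k\}$, and $2m$ inequalities suffice.

Otherwise, we use the standard passage from dynamic programs to flows~\cite{MRC}.
Take the graph of Proposition~\ref{prop:dag} and delete all arcs that lie on no source--sink path of maximum weight.
The weight of a remaining arc is the difference of the longest-path distances from the source to its two ends.
So all remaining source--sink paths have maximum weight.
The unit source--sink flows are the convex combinations of these paths, and they are described by equations and one inequality per arc.
Letting $x_c$ be the total flow on the arcs labeled $c$ projects them onto $\Win_w(E)$.

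\textit{Lower bound.}
Fix a drop $t$, and let $N$ be a multiple of $2t$.
Define a tripartite graph $G$ with vertices $i^-,i^0,i^+$ for $i\in[N]$.
Its edges are $i^-i^0$ and $i^0i^+$ for all $i$, and $i^+j^-$ for all $i<j$.
A perfect matching of $G$ matches $i^0$ to one of $i^-,i^+$ and covers the other by an edge of the last kind.
The edges of the last kind thus form a perfect matching of $K_N$, and every perfect matching of $K_N$ arises in this way.

Split each of the three vertex classes into blocks of $t$ vertices.
For a $0/1$ vector $x$ on the edges, let $y\in\N^t$ be the vector of degrees in one block, which is a linear function of $x$.
Let $F$ be as in Lemma~\ref{lem:detect}, and let $\bar F$ be its entrywise complement.
For every block we impose the $2\rho$ equations
\[
  Fy=F\one,\qquad\bar Fy=\bar F\one .
\]
The $0/1$ solutions of the resulting system are exactly the perfect matchings of $G$.
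The right-hand sides are at most $t$.
The two ends of an edge lie in different blocks, so its column is a $0/1$ vector with exactly $2\rho$ ones.
As the system has a solution, the sum condition of Lemma~\ref{lem:election} holds as well.

That lemma gives an election $E_N$ with $m=O(N^2)$ candidates and
\[
  n=\frac{6\rho N}t+2\rho+1=O\Big(\frac N{\log(t+1)}\Big),\qquad
  d=nf(t)=O\Big(\frac{Nf(t)}{\log(t+1)}\Big),
\]
with absolute constants.
The polytope $\Win_w(E_N)$ projects onto the perfect matching polytope of $K_N$.
By Theorem~\ref{thm:rothvoss}, its extension complexity is $2^{\Omega(N)}$.
Since $n$ and $m$ are polynomial in $N$, letting $N\to\infty$ gives $\alpha(w)\ge\gamma_1\log(t+1)/f(t)$ for an absolute constant $\gamma_1>0$.
It remains to take the supremum over all drops $t$.
\end{proof}

\section{Conclusion and Future Work}

Under the Clique Hypothesis, the Thiele rules that are single-exponential in the score are exactly those of finite rate.
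Without any assumption, the rate determines, up to a constant factor, the exponent in the size of linear programs for the winning committees.
Among strictly decreasing sequences, the harmonic weights of PAV mark the boundary in both settings.

Several questions remain.
We do not know whether Theorem~\ref{thm:dichotomy} holds under the weaker assumption $\mathrm{FPT}\ne\mathrm{W}[1]$.
For a fixed rule of finite rate, our lower bound on running time (Proposition~\ref{prop:w1}) does not determine the base of the exponential, and we have no reason to think that $9$ is optimal for PAV.
For rules of infinite rate, we have not determined the exact dependence on $d$.
Finally, Lemma~\ref{lem:lines} is not specific to elections, and it may help to restore other lower bounds that were derived from ETH through detecting matrices.

\end{document}
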